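\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Deep Neural Network Classifier for Functional Data\\ with Unbounded Scores and Unknown Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
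\noindent\textit{Abstract:} We determine the minimax excess misclassification risk for functional data whose log density ratio is a composition of locally H\"older functions of a few scores. Wang, Cao and Shang stated the bound $(\log^3n/n)^{S_0}$ for this problem when the eigenbasis is known. We find the exact order for bounded, sub-Gaussian and polynomially tailed scores, allowing the H\"older norms to grow polynomially. It is $n^{-S_0}$ for bounded scores. Gaussian tails can force an explicit logarithmic factor, and polynomial tails lead to two further regimes, with an unavoidable factor $\log n$ between them. We then remove the assumption of a known basis. This adds one explicit term to the rate, which is exact except for a factor $\log n$ at one value of the tail index. No eigengap is needed, and the norm of the curve needs only two moments. The rates are attained by a cascade of ReLU networks that knows none of the model parameters.

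\vspace{9pt}\noindent\textit{Key words and phrases:} Functional classification; Functional neural networks; Functional principal components; Heavy tails; Minimax excess misclassification risk.
\end{quotation}

\section{Introduction}

Speech recordings, spectra and brain images are naturally treated as random functions, and one often has to decide from which of two populations such a function comes. The usual route is functional principal component analysis (FPCA): each function is reduced to a vector of scores, and the scores are classified \cite{DH12,DMY17}. For non-Gaussian data the best decision boundary can be a complicated function of the scores.

Wang, Cao and Shang \cite{WCS} proposed to learn this boundary by a functional deep neural network (FDNN). They assume a modular log density ratio and a Tsybakov noise condition. Their main theorem states a lower bound $n^{-S_0}$ and an upper bound $(\log^3n/n)^{S_0}$ for the excess risk, with $S_0$ as in \eqref{eq:S0} below. Two features of functional data are not reflected in this theorem. First, scores are usually unbounded, as in the Gaussian and Student's $t$ examples of \cite{WCS}, yet $S_0$ is the exponent for covariates in a cube. Second, the theorem takes the eigenbasis as known, whereas in practice it is estimated.

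In this paper we show that both features change the minimax rate, and we compute the rate when either or both are present. For a known basis we obtain matching upper and lower bounds, including all logarithmic factors, in terms of the tails of the scores and the growth of the modules. For an unknown basis we show that learning the directions acts like one more module placed in front of the others. This tells us when the basis can be estimated at no cost. In the special case of bounded scores and a known basis, our theorem gives the bound of \cite{WCS} without its logarithm, without its restriction on the truncation error, and without knowledge of the smoothness or noise exponents.

The upper bounds rest on two tools. The first is a cascade of networks in which coarse blocks correct fine ones, trained with a penalty on the size of the corrections. Its oracle inequality requires only approximation in probability. The second is an out-of-sample bound for FPCA that holds under second moments alone, with no eigengap and no logarithmic loss.

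Section \ref{sec:bayes} fixes the setting and Section \ref{sec:fdnn} defines the classifier. Section \ref{sec:main} reviews related work and states the theorem, which Section \ref{sec:ex} illustrates. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Functional Bayes classifier}\label{sec:bayes}

Let $\mathcal S=[0,1]^d$, let $X$ be a random element of $L^2(\mathcal S)$ with $\E\|X\|^2<\infty$, and let the label $Y$ be uniform on $\{-1,1\}$. Write $h=\{h_1,h_{-1}\}$ for the two class densities with respect to a dominating measure, and put
\[
Q^*=\log(h_1/h_{-1}),\qquad \eta(X)=\E(Y\mid X)=\tanh\{Q^*(X)/2\}.
\]
The Bayes classifier is $G^*=\sign Q^*$, with $\sign 0=1$. A classifier $\widehat G$ built from $n$ independent copies of $(X,Y)$ has excess misclassification risk
\[
\cE_h(\widehat G)=\P\{\widehat G(X)\ne Y\}-\P\{G^*(X)\neq Y\}=\E\big[|\eta(X)|\,\mathbb I\{\widehat G(X)\ne G^*(X)\}\big].
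\]
Let $\phi(x)=(1-x)_+$ be the hinge loss. A function $F$ with values in $[-1,1]$ has excess hinge risk
\begin{equation}\label{eq:D}
\cD(F)=\E\,Y(G^*-F)(X)=\E\,|\eta(X)|\,|(G^*-F)(X)|,
\end{equation}
and this dominates the excess misclassification risk of $\sign F$.

Given an orthonormal basis $\psi=(\psi_j)_{j\ge1}$, the scores are $\xi_j=\ip{X}{\psi_j}$, and $Q_J^*$ is the log density ratio of $(\xi_1,\ldots,\xi_J)$. Finally, $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the pooled second moment operator $\Sigma=\E(X\otimes X)$.

\section{Cascade functional deep neural network classifier}\label{sec:fdnn}

Divide the sample into three parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $n_0=\lfloor n/3\rfloor$. Let $(\widehat\lambda_j,\widehat\psi_j)$ be the ordered eigenpairs of $\widehat\Sigma=n_0^{-1}\sum_{i\in\mathcal I_1}X_i\otimes X_i$. For a threshold $\lambda>0$ and an integer $J\ge1$, put $\widehat J=\#\{j:\widehat\lambda_j>\lambda\}$ and
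\begin{equation}\label{eq:Theta}
\Theta(J,\lambda)=\Big\{\theta=\sum_{j\le\widehat J}l_j\Big(\frac{\lambda}{J\widehat\lambda_j}\Big)^{1/2}\widehat\psi_j:\ l_j\in\mathbb Z,\ \|\theta\|\le1+(\widehat J/J)^{1/2}\Big\}.
\end{equation}
Thus $\ip{X}{\theta}$ is a linear combination, with quantized weights, of the standardized leading principal component scores. If the basis $\psi$ is known, we use $\Theta(J,\lambda)=\{0\}\cup\{\psi_j:j\le1/\lambda\}$ instead.

Let $\sigma(x)=x_+$. Denote by $\cF(L,W,V)$ the fully connected networks with activation $\sigma$, $W$ inputs, $L$ hidden layers of width $W$ and one affine output, whose weights and shifts lie in $2^{-V}\mathbb Z\cap[-W,W]$. For $\pi=(J,\lambda,L,W,V)$, a \emph{block} is a member of the finite class
\[
\cB(\pi)=\big\{x\mapsto f(\ip{x}{\theta_1},\ldots,\ip{x}{\theta_W}):\ f\in\cF(L,W,V),\ \theta_j\in\Theta(J,\lambda)\big\}.
\]

For an integer $M\ge0$, set $\delta_k=4^{k-M}$ for $0\le k\le M$. Blocks $f_0,\ldots,f_M$ are joined by the recursion
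\begin{equation}\label{eq:cascade}
F_{-1}=0,\qquad F_k=\clip\{F_{k-1}+\zeta(f_k/\delta_k)\},
\end{equation}
where $\clip(y)=\sigma(y+1)-\sigma(y-1)-1$ and $\zeta(y)=4\{\sigma(y-1)-\sigma(-y-1)\}$. The output $F_M$ is a residual ReLU network with values in $[-1,1]$. Block $k$ intervenes only where $|f_k|>\delta_k$. Late blocks therefore need only a rough estimate of $Q^*$, but they must fail rarely. With $P_n$ the average over $\mathcal I_2$, the training criterion is
\begin{equation}\label{eq:crit}
P_n\phi(YF_M)+\sum_{k=1}^M\delta_kP_n|F_k-F_{k-1}|.
\end{equation}

A \emph{configuration} is a list $(M,\pi_0,\ldots,\pi_M)$ with $M\le\log n_0$, in which each $\pi_k$ has $J,L,W,V$ and $\log_2(1/\lambda)$ in $\{1,\ldots,n_0\}$. The classifier is obtained as follows.
\begin{itemize}
\item Step 1. Compute the sets $\Theta(J,\lambda)$ from $\mathcal I_1$.
\item Step 2. For each configuration, minimize \eqref{eq:crit} over $f_k\in\cB(\pi_k)$, $0\le k\le M$.
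\item Step 3. Among the resulting networks, let $\widehat F$ have the smallest hinge loss on $\mathcal I_3$. Put $\widehat G^{C}=\sign\widehat F$.
\end{itemize}
We write $\widehat G^C_\psi$ for the version that uses a known basis $\psi$.

\section{Minimax optimality of the cascade FDNN}\label{sec:main}

Fast rates under noise conditions go back to \cite{MT99,AT07}, and modular classes on the cube were analysed by Schmidt-Hieber \cite{SH20}. For modular class probabilities on the cube, Zhang, Shi and Zhou \cite{ZSZ25} found the exact minimax rate and showed that networks attain it up to a logarithmic factor. Nagler \cite{Nag26} proved an optimal approximation theorem for ReLU networks, which removes such factors in H\"older regression. We use that theorem below. For functional data, Wang, Tian and Cao \cite{WTC26} obtain rates up to logarithms for transformers. They allow infinitely many active scores and discrete sampling, but they fix the basis and impose smoothness after mapping the scores into a cube.

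For unbounded covariates in fixed dimension, with a single bounded smooth regression function, Gadat, Klein and Marteau \cite{GKM16} and Zhao and Lai \cite{ZL21} showed that tails slow down classification. Under their own design conditions, Zhao and Lai obtain the two exponents that appear below in the case $q=0$, $\kappa_0=0$, $\beta_0=2$, with a logarithmic gap at the transition. These works do not treat compositions, growing H\"older norms or unknown directions.

We now define the parameter spaces. The norm $\|f\|_{C^\beta(D)}$ is the maximum of the sup-norms of the derivatives of order at most $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-H\"older constants of those of order $k$. Fix $q\ge0$, dimensions $d_1,\ldots,d_q$ and $d_{q+1}=1$, and for $0\le u\le q$ fix an integer $t_u\ge1$, a smoothness $\beta_u>0$ and a growth exponent $\kappa_u\ge0$. Put $d_0=m=t_0d_1$, suppose $t_u\le d_u$, and fix $K\ge1$. Let $\cG$ consist of the functions
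\[
g=g_q\circ\cdots\circ g_0,\qquad g_u=(g_{uv})_v:\R^{d_u}\to\R^{d_{u+1}},
\]
in which each module $g_{uv}$ depends on at most $t_u$ arguments and
\begin{equation}\label{eq:growth}
\|g_{uv}\|_{C^{\beta_u}([-R,R]^{t_u})}\le KR^{\kappa_u}\qquad\text{for all }R\ge1.
\end{equation}
This is the locally H\"older modular class of \cite{WCS}, with the dependence of the local constants on the domain made explicit.

\begin{Assumption}[Noise condition]\label{A:noise}
For a given $\alpha\ge0$, $\P(|\eta(X)|\le x)\le Kx^\alpha$ for all $x>0$.
\end{Assumption}

Fix $p\in(2,\infty]$ and $b\ge0$, with $b=0$ unless $p=\infty$ and $\alpha>0$. Put $T(w)=w^{-1/p}\log^b(e/w)$. Call $\theta\in L^2(\mathcal S)$ \emph{admissible} if $\|\theta\|\le1$ and
\[
\P\{|\ip X\theta|>KT(w)\}\le w\qquad\text{for all }0<w\le1.
\]
Bounded scores correspond to $(p,b)=(\infty,0)$, sub-Gaussian scores to $(\infty,1/2)$, and tails of order $x^{-p}$ to $(p,0)$.

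\begin{Assumption}[Modular structure in the basis $\psi$]\label{A:known}
Both class covariances have eigenbasis $\psi$, with positive nonincreasing eigenvalues, and every $\psi_j$ is admissible. For every $J\ge1$ there are $g\in\cG$ and $j_1,\ldots,j_m\le J$ with $Q^*_J=g(\xi_{j_1},\ldots,\xi_{j_m})$. For a given $\varrho>0$ and all $J\geq1$, $\E|\eta(X)-\tanh(Q_J^*/2)|\le KJ^{-\varrho}$.
\end{Assumption}

\begin{Assumption}[Modular structure in unknown directions]\label{A:unknown}
For every $\varepsilon>0$ there are $g\in\cG$ and admissible $\theta_1,\ldots,\theta_m$ with
$\E|\eta(X)-\tanh\{g(\ip X{\theta_1},\ldots,\ip X{\theta_m})/2\}|\le\varepsilon$. For a given $a\ge1$,
\begin{equation}\label{eq:spec}
\sum_{j>J}\lambda_j\le K(J+1)^{1-a}\qquad\text{for all }J\ge0.
\end{equation}
\end{Assumption}

Let $\cH_\psi$ be the class defined by Assumptions \ref{A:noise} and \ref{A:known}, and $\cH$ the class defined by Assumptions \ref{A:noise} and \ref{A:unknown}. The first is the model of \cite{WCS} with growth and tails quantified. Their Assumption 2 implies our truncation bound, with a suitable constant, by integration. The class $\cH$ contains every member of every $\cH_\psi$ that satisfies \eqref{eq:spec}. In $\cH$ the two populations may have different eigenfunctions, and the $\theta_j$ need not be eigenfunctions at all. For $a>1$, \eqref{eq:spec} amounts to $\lambda_j\lesssim j^{-a}$. For $a=1$ it says only that $\E\|X\|^2\le K$.

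To state the rates, put
\[
A_u=\prod_{l<u}\kappa_l,\qquad \gamma_u=\prod_{l=u+1}^q(\beta_l\wedge1),\qquad B_u=\sum_{l=u}^q\gamma_lA_{l+1},
\]
with empty products equal to one and empty sums equal to zero. When the scores have size $R$, the input of layer $u$ has size at most of order $R^{A_u}$. An error $\varepsilon$ in that input changes the output of $g$ by at most a multiple of $R^{B_u}\varepsilon^{\gamma_{u-1}}$. We give the unknown basis the index $u=-1$ and define
\begin{align*}
\rho_u&=\frac{t_u}{\beta_u\gamma_u},&\tau_u&=t_uA_u+\rho_uB_u,&\nu_u&=\frac{\tau_u}p\qquad(0\le u\le q),\\
\rho_{-1}&=\frac2{a\gamma_{-1}},&\tau_{-1}&=\rho_{-1}B_0,&\nu_{-1}&=\frac1a+\frac{\tau_{-1}}p.
\end{align*}
For $-1\le u\le q$, let
\begin{equation}\label{eq:rate}
\omega_u=\min\Big\{\frac{1+\alpha}{2+\alpha+\rho_u+\alpha\nu_u},\ \frac1{1+\nu_u}\Big\},\qquad r_{n,u}=\Big(\frac{\log^{b\tau_u}n}{n}\Big)^{\omega_u}.
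\end{equation}
The first entry of the minimum is the smaller one exactly when $\nu_u<1+\rho_u$. Call $u$ \emph{critical} if $\nu_u=1+\rho_u$. For each $u$ this happens for at most one $p$, which is finite. Put $\Lambda_{n,u}=\log n$ if $u$ is critical and $\Lambda_{n,u}=1$ otherwise, and let
\[
r_n=\max_{0\le u\le q}\Lambda_{n,u}\,r_{n,u}.
\]

\begin{theorem}\label{thm}
There are positive constants $C_1,C_2,n_1$, depending only on $K$ and on $q$, $(d_u,t_u,\beta_u,\kappa_u)_u$, $\alpha,p,b,\varrho,a$, such that the following hold for all $n\ge n_1$ and every basis $\psi$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $t_u\le\min(d_1,\ldots,d_u)$ for $1\le u\le q$, and that $K$ exceeds a constant determined by the other parameters. Then
\[
\inf_{\widehat G}\sup_{h\in\cH_\psi}\cE_h(\widehat G)\ge C_1r_n,\qquad
\inf_{\widehat G}\sup_{h\in\cH}\cE_h(\widehat G)\ge C_1\max\{r_n,\ r_{n,-1}\}.
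\]
The first bound also holds over $\cH\cap\cH_\psi$. If $t_0\ge2$, the second also holds over $\cH\cap\bigcup_\psi\cH_\psi$.
\item The classifiers of Section \ref{sec:fdnn} satisfy
\[
\sup_{h\in\cH_\psi}\cE_h(\widehat G^C_\psi)\le C_2r_n,\qquad
\sup_{h\in\cH}\cE_h(\widehat G^C)\le C_2\max\{r_n,\ \Lambda_{n,-1}r_{n,-1}\}.
\]
\end{enumerate}
\end{theorem}

The dimension condition in (i) excludes bottlenecks, as in the lower bound of \cite{SH20}. Under the conditions of (i), the rate for a known basis is exact in all cases. The rate for an unknown basis is exact unless $u=-1$ is critical.

For bounded scores $r_n=n^{-S_0}$, where
\begin{equation}\label{eq:S0}
S_0=\min_{0\le u\le q}\frac{1+\alpha}{2+\alpha+\rho_u}
\end{equation}
is the exponent of \cite{WCS}. Their upper bound carries the factor $\log^{3S_0}n$, needs a lower bound on $\varrho$, and uses an architecture that depends on the parameters. Part (ii) has none of these restrictions.

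For unbounded scores the exponent can be smaller than $S_0$. This is so, for example, whenever $q=0$, $\alpha>0$ and $p<\infty$. The laws used to prove the first bound in (i) have Lebesgue score densities and satisfy $Q_J^*=Q^*$ for $J\ge\max_ut_u$. They therefore meet the assumptions of \cite{WCS}, for a large enough noise constant. It follows that the upper bound stated there needs an additional restriction on the tails.

\section{Examples}\label{sec:ex}

For numerical values we use the running example $q=0$, $t_0=\beta_0=2$, $\alpha=1$. Here $S_0=1/2$ and $\tau_0=2+\kappa_0$.

\subsection{Functional data with bounded coefficients}
With an unknown basis, the minimax rate is $n^{-\min(S_0,\omega_{-1})}$, where
\[
\omega_{-1}=\frac{1+\alpha}{2+\alpha+(\alpha+2/\gamma_{-1})/a}.
\]
The rate $n^{-S_0}$ survives if and only if $a\max_{0\le u\le q}\rho_u\ge\alpha+2/\gamma_{-1}$. In the running example this means $a\ge3$. For $a=2$, the eigenvalue decay of Brownian motion, the rate is $n^{-4/9}$, and for $a=1$ it is $n^{-1/3}$. The proof shows that this loss occurs even when $Q^*$ depends only on the first two scores in a common eigenbasis.

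\subsection{Gaussian and sub-Gaussian functional data}
If the coefficients are independent Gaussian variables and finitely many of them differ between the classes, then $Q^*$ is a finite sum of quadratics. The growth and tail conditions hold with $q=1$, $t_0=1$, $(\kappa_0,\kappa_1)=(2,1)$ and $(p,b)=(\infty,1/2)$. For general modules with such tails and $\alpha>0$, the minimax rate for a known basis is
\[
\max_{0\le u\le q}\big(n^{-1}\log^{\tau_u/2}n\big)^{(1+\alpha)/(2+\alpha+\rho_u)}.
\]
In the running example it is $(n^{-1}\log^{1+\kappa_0/2}n)^{1/2}$, and no classifier avoids the logarithm.

\subsection{Student's $t$ and other heavy-tailed functional data}
For independent scaled $t$ coefficients, the quadratics are replaced by functions of logarithmic growth. Any $\kappa_0>0$ is then allowed, and $p$ is the smallest number of degrees of freedom. To see all the regimes, take the running example with $\kappa_0=4$. The minimax rate for a known basis is
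\[
n^{-p/(2p+3)}\quad(p>3),\qquad n^{-1/3}\log n\quad(p=3),\qquad n^{-p/(p+6)}\quad(2<p<3).
\]
For $p>3$, the unknown basis costs nothing if and only if $a\ge(3p+8)/(p+6)$.

\section{Conclusion}\label{sec:concl}

The difficulty of modular functional classification depends on the tails of the scores, the growth of the modules and, when the basis is unknown, the decay of the spectrum. Theorem \ref{thm} quantifies these effects jointly, and one adaptive procedure attains the rates. Two cases remain open for an unknown basis: the logarithmic factor when $u=-1$ is critical, and the rate when $t_0=1$ and the directions are required to be eigenfunctions. The theorem concerns global minimizers of \eqref{eq:crit} and fully observed functions. It makes no claim about computation or about the unpenalized FDNN.

\appendix
\section{Proofs}

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters listed in Theorem \ref{thm}. In the proof of the upper bounds we write $n$ for $n_0$, which changes the rates only by constants. For $R\ge1$ and $w,\delta\in(0,1]$, put
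\begin{gather*}
e_u=(\delta/R^{B_u})^{1/\gamma_{u-1}}\le1\quad(0\le u\le q+1),\qquad H_u=R^{\tau_u}\delta^{-\rho_u}\quad(0\le u\le q),\\
H_{-1}=(we_0^2)^{-1/a}=w^{-1/a}R^{\tau_{-1}}\delta^{-\rho_{-1}}.
\end{gather*}
Since $B_u=\gamma_uA_{u+1}+B_{u+1}$, we have $e_{q+1}=\delta$ and, for $0\le u\le q$,
\begin{equation}\label{eq:ident}
R^{A_{u+1}}e_u^{\beta_u\wedge1}=e_{u+1}=R^{A_{u+1}+\beta_uA_u}H_u^{-\beta_u/t_u}.
\end{equation}
For $-1\le u\le q$, put also
\begin{equation}\label{eq:wu}
x_u=\frac{\log^{b\tau_u}n}n,\qquad w_u(\delta)=\big(x_u\delta^{-2-\rho_u}\big)^{1/(1+\nu_u)},\qquad\delta_u^*=x_u^{1/(2+\alpha+\rho_u+\alpha\nu_u)}.
\end{equation}
Then $w_u(\delta_u^*)=(\delta_u^*)^\alpha$ and, for large $n$, $r_{n,u}=\max\{(\delta^*_u)^{1+\alpha},w_u(1)\}$.

\subsection{Estimated principal components}

Let $\cN(\lambda)=\sum_j\log(1+\lambda_j/\lambda)$. Condition \eqref{eq:spec} gives $\lambda_j\lesssim j^{-a}$. For $\lambda\le1$, splitting the sum at $j_0=\lceil\lambda^{-1/a}\rceil$ yields
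\begin{equation}\label{eq:N}
\cN(\lambda)\le\sum_{j\le j_0}\log\{1+C(j_0/j)^a\}+Kj_0^{1-a}/\lambda\lesssim\lambda^{-1/a}.
\end{equation}
The next proof borrows two devices: exchangeability of leverage scores, as in the analysis of ridge regression in \cite{MR22}, and nets built by random rounding, as in \cite{Liv21}.

\begin{lemma}\label{lem:pca}
Suppose only that $\E\|X\|^2<\infty$, and let $J\ge\cN(\lambda)$. The set $\Theta=\Theta(J,\lambda)$ in \eqref{eq:Theta} satisfies $\E\log|\Theta|\le7J$. For every fixed $\theta$ with $\|\theta\|\le1$ and every $\varepsilon>0$,
\[
\E\min_{\theta'\in\Theta}\P_X\{|\ip X{\theta-\theta'}|>\varepsilon\}\le C\lambda/\varepsilon^2+2J/n,
\]
where $\P_X$ refers to a new function $X$ and $C$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Cardinality.} For a positive trace class operator $S$ and an orthonormal basis $(\phi_j)$, concavity gives $\tr\log(I+S)\le\sum_j\log(1+\ip{S\phi_j}{\phi_j})$. If $S$ is random, taking the eigenbasis of $\E S$ and using Jensen's inequality gives
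\begin{equation}\label{eq:jensen}
\E\tr\log(I+S)\le\tr\log(I+\E S).
\end{equation}
The integers in \eqref{eq:Theta} satisfy $\sum_jl_j^2\lambda/\widehat\lambda_j=J\|\theta\|^2\le2J+2\widehat J$. Hence
\[
|\Theta|\le e^{2J+2\widehat J}\prod_{j\le\widehat J}\sum_{l\in\mathbb Z}e^{-l^2\lambda/\widehat\lambda_j}\le e^{2J}\prod_{j\le\widehat J}e^2\big\{1+(\pi\widehat\lambda_j/\lambda)^{1/2}\big\}\le e^{2J}\prod_{j\le\widehat J}(1+\widehat\lambda_j/\lambda)^5,
\]
where the last step uses $\widehat\lambda_j>\lambda$. By \eqref{eq:jensen}, $\E\log|\Theta|\le2J+5\cN(\lambda)\le7J$.

\emph{Leverage scores.} Let $X_0=X$, and let $X_1,\ldots,X_n$ be the functions in $\mathcal I_1$. Put $\mu=n\lambda$, $S=\sum_{j=0}^nX_j\otimes X_j$ and $S_j=S-X_j\otimes X_j$, so that $S_0=n\widehat\Sigma$. Define
\[
U=\mu(S+\mu)^{-1},\quad U_j=\mu(S_j+\mu)^{-1},\quad \ell_j=\ip{X_j}{(S+\mu)^{-1}X_j},\quad v_j=\mu^{-1/2}UX_j,
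\]
and $c_j=(1-\ell_j)^{-1}$. The Sherman--Morrison formula and $USU=\mu(U-U^2)$ give
\begin{equation}\label{eq:SM}
U_j=U+c_jv_j\otimes v_j,\qquad U_jX_j=c_j\mu^{1/2}v_j,\qquad\sum_{j=0}^nv_j\otimes v_j=U-U^2\preceq I/4.
\end{equation}
By exchangeability, the inequality $x/(1+x)\le\log(1+x)$ and \eqref{eq:jensen},
\begin{equation}\label{eq:lev}
\E\ell_0=\frac{\E\tr S(S+\mu)^{-1}}{n+1}\le\frac1{n+1}\sum_j\log\Big(1+\frac{(n+1)\lambda_j}{n\lambda}\Big)\le\frac{\cN(\lambda)}n\le\frac Jn.
\end{equation}

\emph{A smooth spectral cut.} Fix a smooth $\vartheta:\R\to[0,1]$ that has compact support in $(0,\infty)$ and equals $1$ on $[1/2,1]$. Put $\bar\theta=\theta-\vartheta(U_0)\theta$. The eigenvalue of $U_0$ on $\widehat\psi_j$ is $\lambda/(\widehat\lambda_j+\lambda)$. So $\bar\theta$ lies in the span of $\widehat\psi_1,\ldots,\widehat\psi_{\widehat J}$, and $\|\bar\theta\|\le1$. Write $\vartheta(x)=x\int e^{\mathrm itx}k(t)\,dt$ with $k$ a Schwartz function. In the complexified space, \eqref{eq:SM} gives
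\begin{equation}\label{eq:four}
|\ip{X_j}{\vartheta(U_j)\theta}|\le c_j\mu^{1/2}\int|\ip{v_j}{e^{\mathrm itU_j}\theta}|\,|k(t)|\,dt.
\end{equation}
Let $\mathcal J=\{j:\ell_j\le1/2\}$. For $j\in\mathcal J$ we have $c_j\le2$ and $c_j\|v_j\|^2\le1/2$. Duhamel's formula $e^{\mathrm itU_j}=e^{\mathrm itU}+\mathrm i\int_0^te^{\mathrm i(t-s)U_j}(U_j-U)e^{\mathrm isU}ds$ therefore implies
\[
|\ip{v_j}{e^{\mathrm itU_j}\theta}|\le|\ip{v_j}{e^{\mathrm itU}\theta}|+\frac12\Big|\int_0^t|\ip{v_j}{e^{\mathrm isU}\theta}|\,ds\Big|.
\]
By the last part of \eqref{eq:SM} and Minkowski's inequality, the right side has $\ell_2$ norm over $j\in\mathcal J$ at most $1/2+|t|/4$. Applying Minkowski's inequality to \eqref{eq:four} now gives $\sum_{j\in\mathcal J}\ip{X_j}{\vartheta(U_j)\theta}^2\le C\mu$. By exchangeability,
\begin{equation}\label{eq:cut}
\E\big[\ip{X_0}{\theta-\bar\theta}^2\,\mathbb I\{\ell_0\le1/2\}\big]\le C\mu/(n+1)\le C\lambda.
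\end{equation}

\emph{Rounding.} Round the $j$th coefficient of $\bar\theta$ to an adjacent multiple of $\{\lambda/(J\widehat\lambda_j)\}^{1/2}\le J^{-1/2}$. Do this at random, without bias, independently over $j$ and independently of $X_0$. The result $\theta'$ lies in $\Theta$. Given $X_0,\ldots,X_n$, the mean of $\ip{X_0}{\theta'-\bar\theta}^2$ is at most
\[
\frac\lambda{4J}\sum_{j\le\widehat J}\frac{\ip{X_0}{\widehat\psi_j}^2}{\widehat\lambda_j}\le\frac{\lambda}{2J}\ip{X_0}{(\widehat\Sigma+\lambda)^{-1}X_0}=\frac{n\lambda}{2J}c_0\ell_0.
\]
By \eqref{eq:lev}, its expectation on $\{\ell_0\le1/2\}$ is at most $\lambda$, and $\P(\ell_0>1/2)\le2J/n$. Together with \eqref{eq:cut} and Markov's inequality, this gives $\P\{|\ip{X_0}{\theta-\theta'}|>\varepsilon\}\le C\lambda/\varepsilon^2+2J/n$. The minimum over $\Theta$ is at most the average over the rounding.
\end{proof}

\subsection{Approximation on a large cube}

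We use the fixed-width case of \cite[Theorem 3.1]{Nag26}. \emph{For $\beta>0$ and $t\ge1$ there is $C=C(\beta,t)$ with the following property. For every integer $L\ge1$, each $f$ with $\|f\|_{C^\beta([0,1]^t)}\le1$ is approximated uniformly on $[0,1]^t$, within $CL^{-2\beta/t}$, by a ReLU network of width at most $C$ and depth at most $CL$ whose parameters lie in $[-1,1]$.}

\begin{lemma}\label{lem:approx}
There are constants $W\ge m$ and $c_0\in(0,1]$ for which the following holds. Let $R\ge1$, $0<\delta\le1$ and $H=\max_{0\le u\le q}H_u$. There are $L,V\lesssim H^{1/2}$, with $\log|\cF(L,W,V)|\lesssim H$, such that for every $g\in\cG$ some $f\in\cF(L,W,V)$ satisfies
\[
|f(y')-g(y)|\le\delta/8\qquad\text{whenever }y,y'\in[-R,R]^m\text{ and }\|y-y'\|_\infty\le c_0e_0.
\]
The remaining $W-m$ inputs of $f$ are set to zero.
\end{lemma}

\begin{proof}
Put $\bar R_0=R$, $\bar R_{u+1}=K\bar R_u^{\kappa_u}+1$ and $\mathcal C_u=[-\bar R_u,\bar R_u]^{d_u}$. Then $\bar R_u\asymp R^{A_u}$. By \eqref{eq:growth} and \eqref{eq:ident}, $g_u$ maps two points of $\mathcal C_u$ at distance at most $c_ue_u$ to points at distance at most $Cc_u^{\beta_u\wedge1}e_{u+1}$. Starting from $c_{q+1}=1/16$, choose constants $c_q,\ldots,c_0\in(0,1]$ that make this at most $c_{u+1}e_{u+1}/2$.

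After $\mathcal C_u$ is rescaled to the unit cube, each $g_{uv}$ has H\"older norm at most $CR^{A_{u+1}+\beta_uA_u}$. Multiplication by this number takes $O(\log2R)$ layers of width two with weights at most two. By the cited theorem and \eqref{eq:ident}, there is a network $\tilde g_u$ of bounded width, bounded parameters and depth $O(H_u^{1/2}+\log2R)$ that is within $c_{u+1}e_{u+1}/2\le1$ of $g_u$ on $\mathcal C_u$. Both $g_u$ and $\tilde g_u$ map $\mathcal C_u$ into $\mathcal C_{u+1}$. By induction on $u$, the network $\tilde g=\tilde g_q\circ\cdots\circ\tilde g_0$ satisfies $|\tilde g(y')-g(y)|\le\delta/16$.

Since $H\ge R\delta^{-\rho_0}$, we have $\log(2R/\delta)\lesssim H^{1/2}$. Pad the network using $y=\sigma(y)-\sigma(-y)$. It then has a depth $L\lesssim H^{1/2}$ that does not depend on $g$, and its width and parameters are bounded by a constant $W$. On $[-R,R]^m$ the values in layer $l$ are at most $(2W^2)^lR$, and each layer is $W^2$-Lipschitz. Rounding all parameters to $2^{-V}\mathbb Z$ therefore changes the output by at most $2^{-V}(L+1)(W+1)(2W^2)^LR$. This is at most $\delta/16$ for some $V\lesssim H^{1/2}$. Finally, $\log|\cF(L,W,V)|\lesssim LV\lesssim H$.
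\end{proof}

\subsection{An oracle inequality for cascades}

Write $P$ for expectation over a new pair $(X,Y)$. The next lemma is a chaining argument combined with the usual exponential bound for offset processes; compare \cite{LRS15}.

\begin{lemma}\label{lem:oracle}
Let Assumption \ref{A:noise} hold, and let $0<\delta_k=4^k\delta_0\le1$ for $0\le k\le M$. Let $\cB_0,\ldots,\cB_M$ be fixed finite sets. Suppose that each $\bm f\in\prod_k\cB_k$ determines functions $F_0,\ldots,F_M$ with values in $[-1,1]$, where $F_k$ depends only on $f_0,\ldots,f_k$. Put
\[
\cL(\bm f)=\cD(F_M)+\sum_{k=1}^M\delta_kP|F_k-F_{k-1}|.
\]
Then a minimizer $\widehat{\bm f}$ of \eqref{eq:crit} satisfies
\[
\E\cL(\widehat{\bm f})\lesssim\min_{\bm f}\cL(\bm f)+\delta_0^{1+\alpha}+\sum_{k=0}^M\frac{1+\log|\cB_k|}{n\delta_k}.
\]
\end{lemma}

\begin{proof}
Let $v$ be a function with $|v|\le2$, and let $0<s\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ and $Pv^2\le2P|v|$ we get $\E\exp[\frac{ns}2\{\pm(P_n-P)v-sP|v|\}]\le1$. For a finite class $\mathcal V$ of such functions, it follows that
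\begin{equation}\label{eq:offset}
\E\max_{v\in\mathcal V}\big\{|(P_n-P)v|-sP|v|\big\}\le\frac{2\log(2|\mathcal V|)}{ns}.
\end{equation}
Put $\Delta_0=F_0-G^*$ and $\Delta_k=F_k-F_{k-1}$ for $k\ge1$. Up to a term free of $\bm f$, the criterion \eqref{eq:crit} equals
\[
\cL_n=-\sum_{k\ge0}P_n(Y\Delta_k)+\sum_{k\ge1}\delta_kP_n|\Delta_k|,
\]
whose mean is $\cL$. There are at most $\prod_{j\le k}|\cB_j|$ functions $\Delta_k$. Apply \eqref{eq:offset} to $Y\Delta_k$ and to $|\Delta_k|$, with $s=\delta_k/8$. Simultaneously for all $\bm f$,
\[
|\cL_n-\cL|\le\frac{\delta_0}8P|\Delta_0|+\frac14\sum_{k\ge1}\delta_kP|\Delta_k|+Z,\qquad \E Z\lesssim\sum_{k=0}^M\frac{1+\log|\cB_k|}{n\delta_k},
\]
where we used $\sum_{k\ge j}\delta_k^{-1}\le2\delta_j^{-1}$. Next, $|\Delta_0|\le|F_M-G^*|+\sum_{k\ge1}|\Delta_k|$. By \eqref{eq:D} and Assumption \ref{A:noise}, $\delta_0P|F_M-G^*|\le\cD(F_M)+2K\delta_0^{1+\alpha}$. Hence $\delta_0P|\Delta_0|\le\cL+2K\delta_0^{1+\alpha}$, and
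\[
|\cL_n-\cL|\le\tfrac38\cL+K\delta_0^{1+\alpha}+Z.
\]
For any fixed $\bm f$ this gives $\frac58\cL(\widehat{\bm f})\le\cL_n(\bm f)+K\delta_0^{1+\alpha}+Z$. Take expectations.
\end{proof}

\begin{lemma}\label{lem:cascade}
For the cascade \eqref{eq:cascade}, let $\mathcal X_k=\{x:|\tanh(f_k(x)/2)-\eta(x)|>\delta_k/8\}$. Under Assumption \ref{A:noise},
\[
\cL(\bm f)\lesssim\delta_0^{1+\alpha}+\sum_{k=0}^M\delta_kP(\mathcal X_k).
\]
\end{lemma}

\begin{proof}
At a point outside $\mathcal X_k$ the following statements hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If $|\eta|\le\delta_k/4$, then $|f_k|\le2\operatorname{artanh}(3\delta_k/8)\le\delta_k$, so $F_k=F_{k-1}$.
\item If $|\eta|>\delta_k/4$, then $G^*f_k>0$. Together with (a), this shows that $F_{k-1}=G^*$ always implies $F_k=G^*$.
\item If $|\eta|\ge\delta_k$, then $G^*f_k\ge7\delta_k/4$. Thus $G^*\zeta(f_k/\delta_k)\ge3$ and $F_k=G^*$.
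\end{enumerate}
Let $k\ge1$. Outside $\mathcal X_{k-1}\cup\mathcal X_k$ we have $F_k=F_{k-1}$. Indeed, if $|\eta|\le\delta_{k-1}$ this is (a), and otherwise it follows from (c) at level $k-1$ and (b) at level $k$. So $P|F_k-F_{k-1}|\le2P(\mathcal X_{k-1})+2P(\mathcal X_k)$.

If $\delta_k<|\eta|\le4\delta_k$, then (c) and (b) give $F_M=G^*$ outside $\bigcup_{j\ge k}\mathcal X_j$. Since $\delta_M=1$,
\[
|\eta|\,|F_M-G^*|\le2\delta_0\mathbb I\{|\eta|\le\delta_0\}+8\sum_j\delta_j\mathbb I_{\mathcal X_j}.
\]
Integrating and using Assumption \ref{A:noise} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm}(ii)}

Let $u$ range over $\{0,\ldots,q\}$ for $\cH_\psi$ and over $\{-1,\ldots,q\}$ for $\cH$. Put $\bar r=\max_u\Lambda_{n,u}r_{n,u}$, and take $n$ large. Choose $M$ so that $\max_u\delta_u^*\le\delta_0=4^{-M}<4\max_u\delta_u^*$. Since $\delta_0\ge n^{-1/(2+\alpha+\rho_0)}$, we have $M\le\log n$ and
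\begin{equation}\label{eq:small}
\frac{\log^2n}{n\delta_0}\lesssim\delta_0^{1+\alpha}\lesssim\bar r.
\end{equation}
Put $\bar w_k=\max_uw_u(\delta_k)$, which lies in $[1/n,1]$. The sequence
\[
\delta_kw_u(\delta_k)=x_u^{1/(1+\nu_u)}\delta_k^{(\nu_u-1-\rho_u)/(1+\nu_u)},\qquad 0\le k\le M,
\]
is geometric and bounded by $r_{n,u}$, and its ratio is one only if $u$ is critical. Therefore
\begin{equation}\label{eq:sum}
\sum_{k=0}^M\delta_k\bar w_k\lesssim\bar r.
\end{equation}

We now choose $\pi_k$. Fix $k$, and write $\delta=\delta_k$, $w=\bar w_k$ and $R=KT(w)+1$. Since $w\ge w_u(\delta)$ and $\log(e/w)\lesssim\log n$,
\begin{equation}\label{eq:H}
H_u\lesssim nx_uw^{-\nu_u}\delta^{-\rho_u}\le nw\delta^2\qquad\text{for every }u.
\end{equation}
Take $L,W,V$ from Lemma \ref{lem:approx}.

For $h\in\cH$, Assumption \ref{A:unknown} provides $g\in\cG$ and admissible $\theta_j$ such that $y=(\ip X{\theta_j})_{j\le m}$ satisfies
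\begin{equation}\label{eq:good}
\P\{|\tanh(g(y)/2)-\eta(X)|>\delta/16\}\le w,\qquad\P\{\|y\|_\infty>R-1\}\le mw.
\end{equation}
Choose a power of two $\lambda\in[we_0^2/4,we_0^2/2]$. By \eqref{eq:N} there is an integer $J\geq1$ with $\cN(\lambda)\le J\lesssim H_{-1}$. Apply Lemma \ref{lem:pca} to each $\theta_j$ with $\varepsilon=c_0e_0$. We obtain $\theta'_j\in\Theta(J,\lambda)$, depending on $\mathcal I_1$, such that $y'=(\ip X{\theta_j'})_{j\le m}$ satisfies
\[
\P(\|y-y'\|_\infty>c_0e_0)\lesssim w+J/n\lesssim w.
\]
Off this event and the two events in \eqref{eq:good}, the network $f$ of Lemma \ref{lem:approx} has $|\tanh(f(y')/2)-\eta(X)|\le\delta/8$. By \eqref{eq:H}, there is thus a block $f_k\in\cB(\pi_k)$, depending only on $\mathcal I_1$, with
\begin{equation}\label{eq:block}
\E P(\mathcal X_k)\lesssim\bar w_k,\qquad\E\log|\cB(\pi_k)|\lesssim n\bar w_k\delta_k^2+\log n.
\end{equation}

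For $h\in\cH_\psi$, take $J=1$, and let $\lambda$ be the largest power of two with $K\lambda^\varrho\le w\delta/16$. By Markov's inequality, \eqref{eq:good} holds for the representation of $Q^*_{1/\lambda}$ in Assumption \ref{A:known}. Its directions already lie in $\Theta(J,\lambda)$, and $\log|\Theta(J,\lambda)|\lesssim\log n$. So \eqref{eq:block} holds again.

In both cases $\lambda\ge n^{-C}$. By \eqref{eq:sum} and \eqref{eq:H}, $J,L,V\lesssim n\bar r=o(n)$. Hence $(M,\pi_0,\ldots,\pi_M)$ is a configuration for large $n$. Apply Lemmas \ref{lem:oracle} and \ref{lem:cascade} conditionally on $\mathcal I_1$, and then use \eqref{eq:block}, \eqref{eq:sum} and \eqref{eq:small}. The network $\widetilde F$ trained with this configuration satisfies
\[
\E\cD(\widetilde F)\lesssim\delta_0^{1+\alpha}+\sum_k\delta_k\bar w_k+\frac{\log n}{n\delta_0}\lesssim\bar r.
\]
There are $\exp\{O(\log^2n)\}$ configurations. Condition on $\mathcal I_1\cup\mathcal I_2$ and apply Lemma \ref{lem:oracle} to Step 3, with a single level, the same $\delta_0$, and $\cB_0$ the set of trained networks. This gives
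\[
\E\cD(\widehat F)\lesssim\E\cD(\widetilde F)+\delta_0^{1+\alpha}+\frac{\log^2n}{n\delta_0}\lesssim\bar r,
\]
which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm}(i)}

As in \cite{AT07}, we put a hard problem of margin $\delta$ on a set of mass $w\le\delta^\alpha$. As in \cite{SH20}, we pass the signal through the later layers by power functions. Here the hard set lies far out in the tail, where every layer can also stretch its input and amplify the signal. We use Assouad's lemma in the following form.

\begin{lemma}\label{lem:assouad}
Suppose that laws indexed by $z\in\{-1,1\}^N$ share the distribution of $X$. Let $\mathcal A_1,\ldots,\mathcal A_N$ be disjoint sets with masses $p_i$. Suppose that $Q^*_z(x)=z_i\delta_is(x)$ on $\mathcal A_i$, where $s(x)=\pm1$ is fixed and $0<\delta_i\le1$, and that $Q_z^*$ does not depend on $z$ elsewhere. If $np_i\delta_i^2\le C$ for all $i$, then every classifier has $\max_z\cE_z(\widehat G)\ge\frac1{12}e^{-C}\sum_ip_i\delta_i$.
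\end{lemma}

\begin{proof}
Two laws that differ only in $z_i$ give samples with Kullback--Leibler divergence $np_i\delta_i\tanh(\delta_i/2)\le C$. For $x\in\mathcal A_i$, the value $\widehat G(x)$ is a test between them. Its two error probabilities add up to at least $e^{-C}/2$, by \cite[Lemma 2.6]{Tsy09}. An error costs $\tanh(\delta_i/2)\ge\delta_i/3$. Integrate over $x$ and average over $z$.
\end{proof}

\emph{Step 1: scales.} Fix $u\in\{-1,\ldots,q\}$. Take $\delta=\delta_u^*$ if $\nu_u\le1+\rho_u$, and $\delta=1$ otherwise. Put $w=w_u(\delta)/2$ and $R=4T(w)\ge4$. If $b>0$, then $\alpha>0$ and $\log(e/w)\asymp\log n$. In all cases, therefore,
\begin{equation}\label{eq:scales}
w\le\delta^\alpha/2,\qquad wR^2\lesssim1,\qquad H_u\asymp nw\delta^2,\qquad w\delta\asymp r_{n,u}.
\end{equation}

\emph{Step 2: modules.} Write $R_l=R^{A_l}$. Put $o_l=5$ for $l<q$ and $o_q=0$. Fix the following functions on $\R$.
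\begin{itemize}[nosep]
\item $\chi$ is smooth, supported in $[3,8]$, and equal to $1$ on $[4,7]$.
\item $\iota_l$ is smooth, supported in $[1/2,5/2]$, and constant near $1$ and near $2$. Its values there are $1,2$ if $l<q$, and $1,-1$ if $l=q$.
\item $\varphi_l\in C^{\beta_l}(\R)$ is supported in $[-2,2]$ and equals $\sign(y)|y|^{\beta_l\wedge1}$ on $[-1,1]$.
\end{itemize}
Every nonzero module in layer $l$ will have the form $\iota_l(y_1)+\Xi_l(y)$, where
\begin{equation}\label{eq:Xi}
\|\Xi_l\|_{C^{\beta_l}}\lesssim R_{l+1}=R_l^{\kappa_l},\qquad\Xi_l(y)=0\ \text{ unless }\ 3R_l\le|y_1|\le8R_l.
\end{equation}
Such a module satisfies \eqref{eq:growth} for a large constant $K$, because $\Xi_l$ vanishes on cubes of radius below $R_l$. Two univariate choices satisfying \eqref{eq:Xi} are
\begin{align*}
\text{transport:}\quad&\Xi_l(y)=R_{l+1}(y/R_l)\chi(y/R_l),\\
\text{amplifier:}\quad&\Xi_l(y)=R_{l+1}\{o_l\chi(y/R_l)+\varphi_l(y-5R_l)\}.
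\end{align*}
The transport module sends $R_lx$ to $R_{l+1}x$ for $x\in[4,7]$. By \eqref{eq:ident}, the amplifier sends $5R_l+se_l$ to $o_lR_{l+1}+se_{l+1}$ for $s\in\{-1,0,1\}$.

\emph{Step 3: a layer $u\ge0$.} Put $t=t_u$ and $\varepsilon=R_uH_u^{-1/t}=(\delta/R^{B_u})^{1/(\beta_u\gamma_u)}\le1$. Let $N_0$ be the largest even integer not exceeding $1+R_u/\varepsilon$, and let
\[
\Gamma=\prod_{j=1}^t\Big\{6-\frac jt+\frac{i\varepsilon}{tR_u}:\ 0\le i<N_0\Big\}\subset[5,6]^t.
\]
Each $x\in\Gamma$ has $x_1\ge\cdots\ge x_t$. Split $\Gamma$ into $N=N_0^t/2\asymp H_u$ pairs whose members differ only in the last coordinate. For $z\in\{-1,1\}^N$, let $s_z$ take the values $z_i$ and $-z_i$ on the $i$th pair. Let $\Psi$ be smooth, supported in $[-1/4,1/4]^t$, and equal to $1$ near the origin. Define
\[
\Phi_z(y)=\varepsilon^{\beta_u}\sum_{x\in\Gamma}s_z(x)\Psi\{t(y-R_ux)/\varepsilon\},\qquad\Xi_u(y)=R_{u+1}\{o_u\chi(y_1/R_u)+\Phi_z(y)\}.
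\]
The bumps have width and separation of order $\varepsilon\le1$ and height $\varepsilon^{\beta_u}$. So $\Phi_z$ has bounded H\"older norm and \eqref{eq:Xi} holds.

In each layer $l<u$, apply the transport module to each of the first $t$ coordinates. The dimension condition allows this. In layer $u$ use $\iota_u+\Xi_u$, and in each later layer apply the amplifier to the first coordinate. All other components are zero. Finally, replace the arguments of layer $0$ by their absolute values. This preserves \eqref{eq:growth} up to a constant, since each term vanishes wherever one of its arguments is near zero. Call the result $g_z\in\cG$. As $R_{u+1}\varepsilon^{\beta_u}=e_{u+1}$ by \eqref{eq:ident},
\[
g_z(Rx)=s_z(x)\delta\quad(x\in\Gamma),\qquad g_z(1,0,\ldots,0)=1,\qquad g_z(2,0,\ldots,0)=-1.
\]
Moreover, $g_z$ is constant near each of these points.

Let $Z\in\R^t$ be uniform on $R\Gamma$ with probability $w$, and equal to each of the other two points with probability $(1-w)/2$. Put $Z_j=0$ for $j>t$. With independent random signs $\epsilon_j$ and independent $U_j$ uniform on $[-1,1]$, set
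\[
\xi_j=\epsilon_jZ_j+c_n2^{-j}U_j,\qquad X=\sum_j\xi_j\psi_j,\qquad\eta(X)=\tanh\{g_z(\xi_1,\ldots,\xi_t)/2\}.
\]
Here $c_n\in(0,1]$ is so small that $\xi_j$ determines $Z_j$, and that $g_z(\xi_1,\ldots,\xi_t)=g_z(Z)$ for all $z$. The distribution of $X$ does not depend on $z$. Since $\E\eta=0$, the label is uniform and $Q^*=g_z$. For a large constant $K$ the law lies in $\cH\cap\cH_\psi$, for the following reasons.
\begin{itemize}
\item \emph{Noise.} By \eqref{eq:scales}, $\P(|\eta|\le x)\le w\mathbb I\{3x\ge\delta\}+\mathbb I\{3x\ge1\}\le2(3x)^\alpha$.
\item \emph{Tails.} We have $|\xi_j|\le3$ outside an event of probability $w$, and $|\xi_j|\le28T(w)$ always. As $T\ge1$ is nonincreasing, every $\psi_j$ is admissible.
\item \emph{Covariances.} Changing the sign of one score preserves the joint law with $Y$. So in each class the scores are centred and uncorrelated. Their variances $\E(Z_j^2\mid Y)+c_n^24^{-j}/3$ are positive and decreasing. Condition \eqref{eq:spec} follows from $wR^2\lesssim1$ and the geometric decay for $j>t$.
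\item \emph{Truncations.} For $J\ge t$, $Q_J^*=Q^*$. For $J<t$, the pairing gives $Q^*_J=0$ on $\{Z\in R\Gamma\}$, and $Q_J^*=Q^*$ elsewhere. This is the member of $\cG$ obtained by deleting $\Phi_z$, which depends on $\xi_1$ only.
\end{itemize}
Apply Lemma \ref{lem:assouad} with $\mathcal A_i$ the event that $Z/R$ lies in the $i$th pair. Then $p_i=w/N$, and $np_i\delta^2\lesssim1$ by \eqref{eq:scales}. The minimax risk is therefore at least $cw\delta\asymp r_{n,u}$.

\emph{Step 4: a critical layer $u\ge0$.} Now $p<\infty$, $b=0$ and $r:=r_{n,u}=n^{-1/(2+\rho_u)}$. Since $\tau_u>0$, we have $A_l>0$ for all $l\le u$. Fix $D\ge2$ such that $D^{A_l/p}\ge4$ whenever $A_l>0$. Consider all integers $k$ with
\[
r\le w^{(k)}:=D^{-k}\le r^{\alpha/(1+\alpha)}/4,
\]
and put $\delta^{(k)}=r/w^{(k)}$ and $R^{(k)}=4T(w^{(k)})$. There are at least $c\log n$ such levels. At each of them $\delta\le1$, $w\le\delta^\alpha/2$ and $w\delta=r$. By criticality, $H_u\asymp w^{-1-\rho_u}\delta^{-\rho_u}=nw\delta^2$. So Step 3 can be carried out at each level, with a separate sign vector.

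We superpose these constructions. In a layer with $A_l>0$, use $\iota_l+\sum_k\Xi_l^{(k)}$. By \eqref{eq:Xi} and the choice of $D$, the supports of the $\Xi_l^{(k)}$ are at distance at least one from each other. Those that meet a cube of radius $R'$ have norm $O(R'^{\kappa_l})$. Thus \eqref{eq:growth} holds, and the levels do not interfere. If $A_l=0$, then $l>u$ and $R_l=R_{l+1}=1$. The amplifier is then the same at all levels, and we use it once.

Give the grid of level $k$ mass $w^{(k)}$, and divide the remaining mass equally between the two other points. Any sum of the $w^{(k)}$ is at most twice its largest term. The levels with $\delta^{(k)}\le3x$ therefore have mass at most $2(3x)^\alpha$, which gives the noise condition. Likewise, the levels with $28T(w^{(k)})>KT(v)$ have mass at most $2(28/K)^pv\le v$, which gives admissibility. Since $p>2$, $\sum_kw^{(k)}(R^{(k)})^2\lesssim1$. The other checks of Step 3 are unchanged. Lemma \ref{lem:assouad}, applied to the pairs of all levels together, gives the lower bound $c\sum_kw^{(k)}\delta^{(k)}\gtrsim r\log n$.

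Steps 3 and 4 prove the bound $C_1r_n$ over $\cH\cap\cH_\psi$.

\emph{Step 5: the unknown basis.} Use the scales of Step 1 with $u=-1$. Let $N$ be the power of two in $[H_{-1},2H_{-1})$, and fix an orthonormal basis $\phi_0,\phi_1,\ldots$. Let $Z$ take each of the values $1,2$ with probability $(1-w)/2$, and each of $5R,6R$ with probability $w/2$. Let $I$ be uniform on $\{1,\ldots,N\}$. With all variables independent, put
\[
X=\epsilon_0Z\phi_0+\epsilon_1\mathbb I\{Z>2\}\,e_0N^{1/2}\phi_I+w^{1/2}e_0\sum_{j>N}2^{-j}U_j\phi_j.
\]
Let $(\mathsf H_{ji})$ be an $N\times N$ Hadamard matrix whose first row consists of ones. For $z\in\{-1,1\}^N$, define a basis $\psi^z$ by
\[
\psi_1^z=\phi_0,\qquad\psi^z_{j+1}=N^{-1/2}\sum_{i=1}^N\mathsf H_{ji}z_i\phi_i\quad(1\le j\le N),\qquad\psi^z_{j+1}=\phi_j\quad(j>N).
\]
In this basis $\xi_1=\epsilon_0Z$ and $\xi_2=\epsilon_1z_Ie_0\mathbb I\{Z>2\}$, and $|\xi_j|\le1$ for $j\ge2$. With $y=\xi_1+\xi_2$, take as the module in layer $0$
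\[
\iota_0(|y|)+R_1\{o_0\chi(|y|/R)+\Phi(y)\},\qquad\Phi(y)=\sum_\pm\{\varphi_0(y\pm5R)-\varphi_0(y\pm6R)\},
\]
and use amplifiers in the later layers. The term in braces has bounded H\"older norm and vanishes for $|y|<3R$. So the module satisfies \eqref{eq:growth} both as a function of the single index $y/2=\ip X{(\psi_1^z+\psi_2^z)/2}$ and as a function of $(\xi_1,\xi_2)$. Let $Q_z^*$ be the composition, and put $\eta=\tanh(Q_z^*/2)$. Since $R\ge4$, identity \eqref{eq:ident} gives
\[
Q_z^*=1,\ -1,\ \epsilon_1z_I\delta,\ -\epsilon_1z_I\delta\qquad\text{for }Z=1,\ 2,\ 5R,\ 6R,\text{ respectively}.
\]
Again $\E\eta=0$. The noise condition, and the admissibility of every $\psi^z_j$ and of $(\psi_1^z+\psi_2^z)/2$, follow as in Step 3.

Moments in class $k$ are computed with the weight $1+k\eta$. The signs at $5R$ and $6R$ are opposite, and $\eta$ does not involve $\epsilon_0$ or the $U_j$. So both class means vanish, and both covariances are diagonal in $(\phi_j)$. The variance is at least $1$ along $\phi_0$, equals $we_0^2$ along each of $\phi_1,\ldots,\phi_N$, and equals $we_0^24^{-j}/3$ along $\phi_j$ for $j>N$. Thus $\psi^z$ is a common ordered eigenbasis. Condition \eqref{eq:spec} holds because $\E Z^2\lesssim1$ and $Nwe_0^2\le2^aN^{1-a}$. Hence the law lies in $\cH$.

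Moreover, $Q_J^*=Q_z^*$ for $J\ge2$, while $Q_1^*$ is obtained by deleting $\Phi$ and setting $y=\xi_1$. If $t_0\ge2$, the law therefore also lies in $\cH_{\psi^z}$.

The distribution of $X$ does not depend on $z$. Lemma \ref{lem:assouad} with $\mathcal A_i=\{Z>2,I=i\}$, together with \eqref{eq:scales}, gives the lower bound $cw\delta\asymp r_{n,-1}$. This completes the proof of (i). \qed

\end{document}
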